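# How Many Comparisons Make Truthful Feedback Exactly Optimal with High Probability?

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner allocates resources among $N$ agents whose costs are linear in $d$ bounded features and whose pairwise preferences follow the Bradley–Terry model. Landolt et al. (2025) obtain a social cost gap of $w$ per agent from $\tilde{\mathcal O}(d^2/w^2)$ queries per agent, but allow a gain of up to $w$ from misreporting. We determine what it costs to remove this gain. We give a mechanism in which, with probability $1-\delta$ and with the others' feedback held fixed, no truthful agent could have gained anything by answering differently. With non-adaptive queries, the worst-case query complexity of this guarantee is $\tilde\Theta(d^3/(\delta^2w^2))$. With adaptive queries and a fixed number $N\ge2$ of agents, it is $\tilde\Theta((d^3+d^2/\delta^2)/w^2)$, and two batches suffice. The lower bounds hold for large $d$ and small $w$ and $\delta$, for arbitrary randomized allocation and payment rules, and even if a gain of $\delta w/d$ is tolerated. Over $T$ rounds, the same guarantee is compatible with welfare regret $\tilde{\mathcal O}(Nd(T/\delta)^{2/3})$. Our mechanism is not computationally efficient.

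## 1 INTRODUCTION

People who cannot put a price on an outcome can often say which of two outcomes they prefer. Landolt et al. (2025) build a resource allocation mechanism on this observation, with local electricity markets as their application. Their planner asks each agent $K$ comparisons, fits a linear cost model, and runs the Vickrey–Clarke–Groves (VCG) mechanism on the estimates. With probability $1-\delta$, both the gain from misreporting and the social cost gap per agent are $\tilde{\mathcal O}(d/\sqrt K)$.

In the classical VCG mechanism the gain from misreporting is zero. Preference feedback differs because truthful answers are random. An honest agent sometimes sends an unlucky list of answers, whereas a strategic agent can send the best one. The most one can ask is that the honest list be a best one with probability $1-\delta$.

We show that this is achievable and determine how many comparisons it takes.

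### 1.1 Related work

Our starting point is the upper bounds of Landolt et al. (2025), who prove no lower bounds. For numerical feedback, Kandasamy et al. (2023) prove an $\Omega(T^{2/3})$ bound for approximating VCG welfare and prices. It does not concern the gain from misreporting. Exactly truthful bandit mechanisms are known when agents can bid their private values exactly (Babaioff et al., 2009, 2010; Devanur and Kakade, 2009; Chen et al., 2026).

Truthfulness with high probability appears in Archer et al. (2003) and, through random rounding, in Goldberg and Hartline (2005). Randomly perturbed VCG objectives have been used for computation (Dughmi and Roughgarden, 2010) and for privacy (Chen et al., 2013). Our non-adaptive allocation rule has the distribution of the exponential mechanism, whose incentives were studied by Huang and Kannan (2012). We use the perturbation to protect an agent from the noise in her own answers.

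The closest techniques come from replicable learning, where two runs with a shared seed must give the same output. Impagliazzo et al. (2022) found the inverse-square dependence on the failure probability, and Bun et al. (2023) obtained replicability by correlated sampling. Hopkins et al. (2024) related the dependence on dimension to the surface area of tilings. Bandit versions are studied by Esfandiari et al. (2023) and Deb and Banerjee (2026). Our bounds involving $\delta^{-2}$ adapt the boundary arguments of this literature. Against adaptive queries, that argument gives us only $d^2$. Our $d^3$ bound uses an additional fact, specific to incentives: an agent's best attainable utility is convex in her cost parameter.

### 1.2 Contributions

- We give a mechanism that is exactly truthful and individually rational with probability $1-\delta$, simultaneously for all truthful agents (Theorem 1).
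- We prove lower bounds for all allocation and payment rules (Theorem 2). Up to logarithms, they match for non-adaptive queries and any $N\ge2$, and for adaptive queries and fixed $N\ge 2$.
- In the multi-round game with the others' feedback fixed, we reduce the gain from $\tilde{\mathcal O}(dT^{2/3})$ to zero with probability $1-\delta$. The welfare regret keeps its exponent $2/3$ (Theorem 3).

The table gives the worst-case number of queries per agent for a gap of $w$ per agent, in the parameter range of Theorem 2.

| Gain, with probability $1-\delta$ | Queries | Query complexity |
|---|---|---|
| At most $w$ (Landolt et al.) | Non-adaptive | $\tilde{\mathcal O}(d^2/w^2)$ |
| Zero | Non-adaptive | $\tilde\Theta\big((d^2/w^2)\cdot d\cdot\delta^{-2}\big)$ |
| Zero | Adaptive, fixed $N$ | $\tilde\Theta\big((d^2/w^2)\cdot(d+\delta^{-2})\big)$ |

### 1.3 Notation

The norm $\|\cdot\|$ is Euclidean, logarithms are natural, and $\sigma(t)=1/(1+e^{-t})$. The symbols $\tilde{\mathcal O}$ and $\tilde\Theta$ hide polylogarithmic factors in all parameters, and constants depending on the bounds $B,L$ below.

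## 2 BACKGROUND AND PROBLEM FORMULATION

The planner chooses an allocation from a compact feasible subset $\mathcal F$ of a compact set $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_N$. Agent $i$ has a private cost $c_i:\mathcal A\to\mathbb R_+$. If she is paid $p_i$, her utility is $u_i=p_i-c_i(a)$. The social cost is $J=\sum_ic_i$, and the *gap* of $a$ is $J(a)-\min_{\mathcal F}J$.

**Assumption 1.** We have $c_i(a)=\langle\theta_i,\phi_i(a)\rangle$ with $\|\theta_i\|\le B$. The known maps $\phi_i:\mathcal A\to\mathbb R^d$ are continuous and satisfy $\|\phi_i\|\le L$. The set $\mathcal X_i=\{\phi_i(a)-\phi_i(a'):a,a'\in\mathcal A\}$ spans $\mathbb R^d$.

**Assumption 2.** Some $a^0\in\mathcal A$ has $\phi_i(a^0)=0$ for all $i$. Moreover, each set $\mathcal F_i=\{a\in\mathcal F:\phi_i(a)=0\}$ is nonempty.

Only the last condition is added to those of Landolt et al., and only individual rationality needs it. Their pivot term minimizes over all of $\mathcal F$, which makes every payment nonpositive. We use the usual procurement pivot, which minimizes over allocations that leave agent $i$ out.

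### 2.1 Preference model

A query consists of two allocations $a,a'\in\mathcal A$, a payment difference $\rho$, and a tag that distinguishes repetitions. A truthful agent prefers $a$ with probability $\sigma(\rho-c_i(a)+c_i(a'))$, independently across queries and agents. Our algorithms use $\rho=0$, while our lower bounds allow any $\rho$.

A mechanism draws a random seed, puts at most $K$ distinct queries to each agent, and then selects an allocation in $\mathcal F$ and payments. It is *non-adaptive* if its queries depend only on the seed.

The feedback of agent $i$ is a table $\mathcal D_i$ with one answer for each possible query, and $\bar{\mathcal D}_i$ denotes a truthful table. Given the seed, only finitely many entries can be read. For a fixed questionnaire, the table is simply the list of answers.

### 2.2 Problem formulation

With the seed and the other tables held fixed, the *gain* of agent $i$ is
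$$\Gamma_i=\max_{\mathcal D_i}u_i(\mathcal D_i,\mathcal D_{-i})-u_i(\bar{\mathcal D}_i,\mathcal D_{-i}).$$

**Definition 1.** A mechanism is *$(\epsilon,\delta)$-truthful* if $\Pr(\Gamma_i>\epsilon)\le\delta$ for every cost profile and every $i$, whenever each other agent is truthful or uses a fixed table.

The proof of Landolt et al. bounds all deviations on a single event. It thus gives $(\epsilon,\delta)$-truthfulness with $\epsilon=\tilde{\mathcal O}(d/\sqrt K)$.

> **Problem:** How many queries per agent does a $(0,\delta)$-truthful mechanism need to achieve a gap of $Nw$?

## 3 ONE-SHOT GAME: ALGORITHM AND ANALYSIS

### 3.1 Algorithm components

**Cost estimation.** For agent $i$, choose $z_1,\dots,z_{2d}\in\mathcal X_i$ to maximize the determinant of $V=\sum_jz_jz_j^\top$. Ask each corresponding comparison $n_1=\lfloor K/(4d)\rfloor$ times. Let $f_j$ be the observed frequency, oriented so that its truthful mean is $\sigma(\langle\theta_i,z_j\rangle)$.

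Let $\psi$ equal $\sigma^{-1}$ on $[\sigma(-2BL),\sigma(2BL)]$ and continue it along its tangent lines. With $\kappa=1/\sigma'(2BL)$, the function $\psi$ is $\kappa$-Lipschitz and $\psi'$ is $\kappa^2$-Lipschitz. Define
$$\tilde c_i(a)=\phi_i(a)^\top V^{-1}\sum_jz_j\psi(f_j),\qquad s=\kappa^2/\sqrt{n_1}.$$

**Lemma 1.** Let $K\ge4d^2$, let agent $i$ be truthful, and put $\tilde\zeta_i=\tilde c_i-c_i$. For every $a$, we have $|\mathbb E\tilde\zeta_i(a)|\le s$, and $\tilde\zeta_i(a)-\mathbb E\tilde\zeta_i(a)$ is sub-Gaussian with variance proxy $s^2$. Moreover,
$$\sup_a|\tilde\zeta_i(a)|\le\kappa\sqrt{2d}\,\max_j|f_j-\mathbb Ef_j|.$$

**Refinement.** Put $\ell=\lceil3\log(4/\delta)\rceil$ and $n_2=\lfloor K/(2\ell)\rfloor$. For each allocation $a$, reserve $n_2$ further queries comparing $a^0$ with $a$. Let $f_a$ be the fraction of them in which the agent prefers $a^0$. Given $b\ge0$, let $\hat c_i(a)$ be the point of $[\tilde c_i(a)-b,\tilde c_i(a)+b]$ nearest to $\psi(f_a)$.

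The whole function $\hat c_i$ is determined by agent $i$'s table, although the planner evaluates it at no more than $\ell$ points. We write $\tilde J,\hat J$ for the sums of the estimates, and $\tilde J_{-i},\hat J_{-i}$ for the sums without agent $i$.

**Perturbed VCG.** In each of $\mathcal F,\mathcal F_1,\dots,\mathcal F_N$, take a maximal $(L/K)$-separated set for the pseudometric $\max_i\|\phi_i(a)-\phi_i(a')\|$. Let $\mathcal M$ be their union. Comparing volumes gives $|\mathcal M|\le(N+1)(2K+1)^{Nd}$.

The seed consists of independent standard Gumbel variables $(G_a)_{a\in\mathcal M}$, meaning that each $e^{-G_a}$ is standard exponential. For a scale $\eta>0$, the payment when $\hat a$ is selected is
$$p_i=h_i-\hat J_{-i}(\hat a)+\eta G_{\hat a},\qquad h_i=Nb+\min_{a\in\mathcal M\cap\mathcal F_i}\big(\tilde J_{-i}(a)-\eta G_a\big).\tag{1}$$

### 3.2 Algorithm

Set
$$\beta=\frac{\delta^2}{800N^2},\qquad t_1=s\Big(1+\sqrt{2\log(4/\beta)}\Big),\qquad t_2=\kappa\sqrt{\frac{\log(4/\beta)}{2n_2}}.$$
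The *non-adaptive version* uses $b=0$ and $\eta=16t_1/\delta$. The *two-batch version* uses $b=t_1$ and $\eta=\max\{8Nt_1,16t_2/\delta\}$.

**Algorithm 1: Perturbed VCG with a shortlist.**

1. Ask the design queries and compute each $\tilde c_i$.
2. Draw the seed. Let $\mathcal S$ contain all $a\in\mathcal M$ for which $\tilde J(a)-\eta G_a$ is within $2Nb$ of its minimum. If $|\mathcal S|>\ell$, keep only the $\ell$ best.
3. If $b>0$, ask the queries that determine $\hat c_i(a)$ for all $i$ and all $a\in\mathcal S$.
4. Select the $\hat a\in\mathcal S$ minimizing $\hat J(a)-\eta G_a$, and pay according to (1).

Each agent answers at most $2dn_1+\ell n_2\le K$ queries.

### 3.3 Theoretical guarantees

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $0<\delta\le1/2$ and $K\ge4d^2/\delta^2$. Suppose each agent is truthful or uses a fixed table. In both versions of Algorithm 1, each of the following holds with probability at least $1-\delta$.

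1. **Truthfulness:** $\Gamma_i=0$ for all truthful agents $i$.
2. **Individual rationality:** $u_i\ge0$ for all truthful agents $i$.
3. **Efficiency:** If all agents are truthful, the gap is at most
$$\tilde{\mathcal O}\Big(\frac{Nd}{\sqrt K}\cdot\frac{\sqrt d}{\delta}\Big)\ \text{ (non-adaptive)},\qquad\tilde{\mathcal O}\Big(\frac{Nd}{\sqrt K}\Big(N\sqrt d+\frac1\delta\Big)\Big)\ \text{ (two-batch)}.$$

**Proof idea.** Under (1), agent $i$ faces a menu whose prices she cannot influence. The perturbation usually separates the best item from the rest by more than her estimation error, so she receives her true favorite. It costs $\eta\log|\mathcal M|$ in welfare. With a second batch, $\eta$ need only be large enough to keep the shortlist small and to dominate the refined error. Appendix B gives the proof.

**Theorem 2.** There are universal constants $c>0$ and $d_0$ with the following property. Let $N\ge2$, $d\ge d_0$, $0<\delta\le c$, $0<w\le c$ and $0\le\epsilon\le\delta w/d$. Each bound below holds on some instance satisfying Assumptions 1 and 2 with $B=L=\sqrt2$. It applies to every $(\epsilon,\delta)$-truthful mechanism whose gap under truthful feedback is at most $Nw$ with probability at least $3/4$, at every cost profile.

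1. **Non-adaptive queries:** $K\ge c\,d^3/(\delta^2w^2)$.
2. **Adaptive queries, dependence on $\delta$:** $K\ge c\,d^2/(\delta^2w^2)$.
3. **Adaptive queries, dependence on $d$:** $K\ge c\,d^3/(w^2\log^8d)$, provided $w\le c/\log d$.

The proof uses truthfulness only against truthful opponents. It requires neither individual rationality nor bounded payments.

Since $\epsilon$ may be positive, lowering the gain from $w$ to $\delta w/d$ already incurs the full cost of eliminating it. In particular, the logarithmic dependence on $1/\delta$ in Landolt et al. cannot be kept at zero gain.

**Proof idea.** Given the seed, every mechanism offers the agent a menu, which divides her parameter space into convex cells. Efficiency forces these cells to have large boundaries, and the planner errs near a boundary. This gives parts 1 and 2.

An adaptive planner can aim its queries at the nearest boundary, so part 3 needs another argument. We use nearly orthogonal allocations, few of which have a large projection on any low-dimensional subspace. The planner can then measure only a short list of them accurately, while many more are nearly tied for best. We shift the parameter both toward and away from an unmeasured allocation. Smoothness of the likelihood bounds the product of the two resulting probabilities from below. Convexity of the menu bounds the second from above, and the first is an error probability. Appendix C gives the proof.

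## 4 MULTI-ROUND GAME: ALGORITHM AND ANALYSIS

We use the accounting of Landolt et al. In an exploration round, each agent answers one query and is paid $2BL$. This covers her costs, and the round contributes $\mathcal O(N)$ regret. In an exploitation round, the planner implements an allocation and payments, and the regret is the gap.

### 4.1 Algorithm

In stage $r=1,2,\dots$, run the non-adaptive version of Algorithm 1 with fresh queries, a fresh seed, and parameters
$$\delta_r=\frac{\delta}{4r^2},\qquad K_r=\Big\lceil\frac{4d^2}{\delta_r^2}+d\Big(\frac{2^r}{\delta_r}\Big)^{2/3}\Big\rceil.$$
Then implement its outcome for $2^r$ rounds.

### 4.2 Theoretical guarantees

**Theorem 3.** Let Assumptions 1 and 2 hold and let $0<\delta<1$. Suppose each agent is truthful or uses a table fixed in advance. With probability at least $1-\delta$, the following hold for all $T$.

1. **Truthfulness:** No change to a truthful agent's table increases her utility in any of the first $T$ rounds.
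2. **Individual rationality:** Truthful agents have nonnegative utility in every round.
3. **Efficiency:** If all agents are truthful, the regret is $\tilde{\mathcal O}(Nd(T/\delta)^{2/3})$.

For constant $\delta$, this is the regret bound stated by Landolt et al., with zero in place of their $\tilde{\mathcal O}(dT^{2/3})$ gain. Appendix D gives the proof. It also gives a matching lower bound for fixed non-adaptive schedules in which each exploration round is charged regret $N$.

## 5 CONCLUSION

The gain from misreporting in preference-based VCG can be eliminated with probability $1-\delta$. Relative to $d^2/w^2$ queries, and up to logarithms, the worst-case price is a factor $d/\delta^2$ for questionnaires. It is $d+1/\delta^2$ for adaptive queries to a fixed number of agents.

Several questions remain. Our adaptive upper bound is $\tilde{\mathcal O}((N^2d^3+d^2/\delta^2)/w^2)$, and we do not know whether the factor $N^2$ is needed. Algorithm 1 enumerates an exponentially large set, and we have not optimized its dependence on $\kappa$. Finally, fixed tables do not cover opponents who react to the whole shortlist or to the outcomes of earlier stages.

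## References

- Archer, Papadimitriou, Talwar and Tardos (2003). An approximate truthful mechanism for combinatorial auctions with single parameter agents. *SODA*.
- Babaioff, Kleinberg and Slivkins (2010). Truthful mechanisms with implicit payment computation. *EC*.
- Babaioff, Sharma and Slivkins (2009). Characterizing truthful multi-armed bandit mechanisms. *EC*.
- Bhaskara, Mahabadi and Vakilian (2023). Tight bounds for volumetric spanners and applications. *NeurIPS*.
- Bun et al. (2023). Stability is stable: Connections between replicability, privacy, and adaptive generalization. *STOC*.
- Chen, Chong, Kash, Moran and Vadhan (2013). Truthful mechanisms for agents that value privacy. *EC*.
- Chen, Feng and Zhao (2026). Contextual procurement auctions with bandit learning. arXiv:2607.05813.
- Deb and Banerjee (2026). The cost of replicability in stochastic bandits. arXiv:2612.00944.
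- Devanur and Kakade (2009). The price of truthfulness for pay-per-click auctions. *EC*.
- Dughmi and Roughgarden (2010). Black-box randomized reductions in algorithmic mechanism design. *FOCS*.
- Esfandiari et al. (2023). Replicable bandits. *ICLR*.
- Goldberg and Hartline (2005). Collusion-resistant mechanisms for single-parameter agents. *SODA*.
- Hopkins, Impagliazzo, Kane, Liu and Ye (2024). Replicability in high dimensional statistics. arXiv:2406.02628.
- Huang and Kannan (2012). The exponential mechanism for social welfare: Private, truthful, and nearly optimal. *FOCS*.
- Impagliazzo, Lei, Pitassi and Sorrell (2022). Reproducibility in learning. *STOC*.
- Kandasamy, Gonzalez, Jordan and Stoica (2023). VCG mechanism design with unknown agent values under stochastic bandit feedback. *JMLR*.
- Landolt, Maddux, Schlaginhaufen, Vaishampayan and Kamgarpour (2025). Eliciting truthful feedback for preference-based learning via the VCG mechanism. arXiv:2510.17285; *AISTATS* 2026.
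- Madan, Singh, Tantipongpipat and Xie (2019). Combinatorial algorithms for optimal design. *COLT*.
- Moulton and Jiang (2018). Maximally consistent sampling and the Jaccard index of probability distributions. *ICDM*.
- Prékopa (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*.
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.

# Supplementary Material

## A Technical results

Besides the inequalities of Hoeffding, McDiarmid and Pinsker, we use three published facts. The last two can be found in Vershynin (2018).

- **Prékopa (1973).** Integrating a log-concave function over some of its variables gives a log-concave function of the others.
- **Slepian's inequality.** If centered Gaussian vectors $U,U'$ have equal variances and $\mathbb EU_jU_l\le\mathbb EU'_jU'_l$ for all $j,l$, then $\max_jU_j$ stochastically dominates $\max_jU'_j$.
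- **Spherical concentration.** There is a universal $c_*\in(0,1]$ such that $\Pr(f(x)>\mathbb Ef(x)+t)\le2e^{-c_*nt^2}$ for $x$ uniform on $S^{n-1}$, every 1-Lipschitz $f$ and every $t>0$.

### A.1 Proof of Lemma 1

We start with a known exchange argument (Madan et al., 2019; Bhaskara et al., 2023). Let $z\in\mathcal X_i$ and $v=z^\top V^{-1}z$. Replacing $z_j$ by $z$ cannot increase the determinant, so
$$(1+v)(1-z_j^\top V^{-1}z_j)+(z^\top V^{-1}z_j)^2\le1.$$
Summing over $j$ gives $(1+v)d+v\le2d$, and hence $v\le1$.

Assumption 2 gives $\phi_i(a)\in\mathcal X_i$. The weights $\omega_j=z_j^\top V^{-1}\phi_i(a)$ therefore satisfy $\|\omega\|\le1$, and
$$\tilde\zeta_i(a)=\sum_j\omega_j\big(\psi(f_j)-\psi(\mathbb Ef_j)\big).$$
The uniform bound follows by Cauchy–Schwarz.

Taylor's theorem gives $|\mathbb E\psi(f_j)-\psi(\mathbb Ef_j)|\le\kappa^2/(8n_1)$. Since $n_1\ge d$, the bias is at most $\sqrt{2d}\,\kappa^2/(8n_1)\le s$.

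One answer to comparison $j$ changes the sum by at most $\kappa|\omega_j|/n_1$. The squares of these bounds add up to at most $\kappa^2/n_1\le s^2$, so McDiarmid's inequality gives the sub-Gaussian bound. ∎

### A.2 Gumbel perturbations

**Lemma 2.** Suppose that for each truthful $i$ and each $a\in\mathcal M$, the error $\zeta_i=\hat c_i-c_i$ satisfies
$$\Pr(|\zeta_i(a)|>t)\le\beta,\qquad\mathbb E\,e^{8|\zeta_i(a)|/\eta}\le25.$$
Then, except with probability $e^{2t/\eta}-1+N\sqrt{50\beta}$, the minimizer of $\hat J-\eta G$ over $\mathcal M$ also minimizes $c_i+\hat J_{-i}-\eta G$ for every truthful $i$.

*Proof.* The first step is the exponential-clock calculation of Moulton and Jiang (2018). Condition on the tables, and let $\hat q_a\propto e^{-\hat J(a)/\eta}$ be a probability vector. The variables $Z_a=e^{-G_a}/\hat q_a$ are independent exponentials with rates $\hat q_a$. Up to a common constant, $\eta\log Z_a=\hat J(a)-\eta G_a$.

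Put $\xi_i(a,a')=\zeta_i(a')-\zeta_i(a)$ and $m(a,a')=\max\{1,\max_ie^{\xi_i(a,a')/\eta}\}$, where $i$ ranges over truthful agents. The conclusion holds with minimizer $a$ if $Z_{a'}\ge m(a,a')Z_a$ for all $a'\ne a$. These events are almost surely disjoint, and the one for $a$ has probability $\hat q_a/\sum_{a'}\hat q_{a'}m(a,a')$. Since $1-1/x\le x-1$, the conditional failure probability is at most
$$\sum_{a,a'}\hat q_a\hat q_{a'}(m(a,a')-1)\le e^{2t/\eta}-1+\sum_i\sum_{a,a'}\hat q_a\hat q_{a'}e^{\xi_i(a,a')/\eta}\mathbf 1\{\xi_i(a,a')>2t\}.\tag{2}$$

Fix $i$ and let $q_a\propto e^{-(c_i(a)+\hat J_{-i}(a))/\eta}$. This probability vector is independent of $\zeta_i$. We have $\hat q_a=q_ae^{-\zeta_i(a)/\eta}/S$ with $S=\sum_aq_ae^{-\zeta_i(a)/\eta}$. Jensen's inequality gives $S^{-2}\le\sum_{a''}q_{a''}e^{2\zeta_i(a'')/\eta}$. The $i$th summand in (2) is therefore at most
$$\sum_{a,a',a''}q_aq_{a'}q_{a''}\,e^{2(\zeta_i(a'')-\zeta_i(a))/\eta}\,\mathbf 1\{\xi_i(a,a')>2t\}.$$
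Condition on $q$ and apply Cauchy–Schwarz twice. The expectation is at most $\sqrt{25}\sqrt{2\beta}$. ∎

**Lemma 3.** If $2Nb\le\eta$, the shortlist is truncated with probability at most $\delta/4$.

*Proof.* Condition on the tables and build the clocks from $\tilde J$. View them as the first arrivals of independent Poisson processes, whose union has rate one. If $Z$ is the first arrival overall, every member of the shortlist has an arrival in $[Z,eZ]$.

Given $Z$, the number of arrivals in $(Z,eZ]$ is Poisson with mean $(e-1)Z$. Since $Z$ is standard exponential, this number is geometric. It is at least $\ell$ with probability $(1-1/e)^\ell\le\delta/4$. ∎

### A.3 A spherical code

From now on $n=d-1$, and $o(1)$ denotes a quantity that tends to zero as $n\to\infty$, uniformly in everything else. Let $\pi$ be the standard Gaussian measure on $\mathbb R^n$.

**Lemma 4.** Let $\alpha\in\{1/10,\,1/(27\log n)\}$ and $k=\lfloor c_*\alpha^2n/64\rfloor$. For large $n$ there is a set $\mathcal C$ of $\lfloor e^k\rfloor$ unit vectors with the following properties.

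1. Distinct $x,x'\in\mathcal C$ satisfy $|\langle x,x'\rangle|\le\alpha$.
2. For every orthogonal projection $\Pi$ of rank $k$, fewer than $n^2$ vectors $x\in\mathcal C$ have $\|\Pi x\|>\alpha$.
3. For $g\sim\pi$, we have $\max_{x\in\mathcal C}\langle g,x\rangle\ge\sqrt k$ with probability $1-o(1)$.

*Proof.* Draw the vectors independently and uniformly. If $A$ is a $k\times n$ matrix with orthonormal rows, then $\mathbb E\|Ax\|\le\sqrt{k/n}\le\alpha/4$. Concentration gives $\Pr(\|Ax\|>\alpha/2)\le2e^{-4k}$. Taking $x'$ as one of the rows shows that property 1 fails with probability at most $2e^{-2k}$.

These matrices have an $(\alpha/2)$-net in operator norm of size at most $(5/\alpha)^{nk}$. Property 2 thus fails with probability at most $(5/\alpha)^{nk}(2e^{-3k})^{n^2}=o(1)$.

Fix a set with both properties. Compare $\langle g,x\rangle$ with $\sqrt\alpha\,U+\sqrt{1-\alpha}\,U_x$, where $U$ and the $U_x$ are independent standard Gaussians. The maximum of the latter variables, divided by $\sqrt{2(1-\alpha)k}$, tends to one in probability. Slepian's inequality gives property 3. ∎

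## B Proof of Theorem 1

We first check the hypotheses of Lemma 2. Lemma 1 gives $\Pr(|\tilde\zeta_i(a)|>t_1)\le\beta/2$, so the non-adaptive version can use $t=t_1$.

In the two-batch version, if $|\tilde\zeta_i(a)|\le b$, then clipping does not increase the distance to $c_i(a)$. Hoeffding's inequality gives $\Pr(|\psi(f_a)-c_i(a)|>t_2)\le\beta/2$. This version can therefore use $t=t_2$.

In both versions, $|\zeta_i|\le|\tilde\zeta_i|+b$ and $\eta\ge8\max\{s,b\}$. Hence
$$\mathbb E\,e^{8|\zeta_i(a)|/\eta}\le e\cdot\mathbb E\,e^{|\tilde\zeta_i(a)|/s}\le2e^{5/2}\le25.$$
The failure probability in Lemma 2 is at most $e^{\delta/8}-1+\delta/4\le\delta/2$.

Since $|\hat J-\tilde J|\le Nb$, the untruncated shortlist contains the minimizer of $\hat J-\eta G$ over $\mathcal M$. By Lemma 3, with probability at least $1-\delta$,
$$\hat a\in\arg\min_{a\in\mathcal M}\big(c_i(a)+\hat J_{-i}(a)-\eta G_a\big)\quad\text{for every truthful }i.\tag{3}$$

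**Truthfulness.** Whatever agent $i$ reports, the mechanism selects some $a\in\mathcal M$, and her utility is
$$h_i-\big(c_i(a)+\hat J_{-i}(a)-\eta G_a\big).$$
Her table affects neither $h_i$ nor the function $\hat J_{-i}$. Thus (3) gives $\Gamma_i=0$.

**Individual rationality.** Let $a$ attain the minimum that defines $h_i$, so that $c_i(a)=0$. By (3), $u_i\ge Nb+\tilde J_{-i}(a)-\hat J_{-i}(a)\ge0$.

**Efficiency.** Let $a^\circ\in\mathcal M$ be within $L/K$ of an optimal allocation. Since $\hat a$ is on the shortlist, its gap is at most
$$\frac{NBL}K+2Nb+2\sum_i\sup_a|\tilde\zeta_i(a)|+\eta\Big(\max_aG_a-G_{a^\circ}\Big).$$
Each of the following fails with probability at most $\delta/3$, the last by Lemma 1 and Hoeffding's inequality:
$$\max_aG_a\le\log\frac{3|\mathcal M|}\delta,\qquad-G_{a^\circ}\le\log\frac3\delta,\qquad\max_i\sup_a|\tilde\zeta_i(a)|\le\kappa\sqrt{\frac{d\log(12Nd/\delta)}{n_1}}.$$
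When all three hold, the gap is $\tilde{\mathcal O}(Nd/\sqrt K+Nd\eta)$. Substituting $t_1=\tilde{\mathcal O}(\sqrt{d/K})$ and $t_2=\tilde{\mathcal O}(1/\sqrt K)$ gives both bounds. ∎

## C Proof of Theorem 2

### C.1 Reduction to one agent

**Instance.** Take $\mathcal C$ from Lemma 4, with $\alpha=1/10$ for parts 1 and 2 and $\alpha=1/(27\log n)$ for part 3. Let $\mathcal A_i$ be the unit ball of $\mathbb R^n$ together with an isolated point $\varnothing$. Set $\phi_i(a)=(1,-a_i)$ on the ball, and $\phi_i(a)=0$ when $a_i=\varnothing$.

Form $\lfloor N/2\rfloor$ pairs, each consisting of a *supplier* and a *backup*. An allocation is feasible if, in each pair, one agent receives an element of $\mathcal C$ and the other receives $\varnothing$. An unpaired agent receives $\varnothing$.

Put $\tau=60w/\sqrt k$. Each supplier has parameter $(1,\tau g)$, with her own $g$ drawn independently from $\pi$ conditioned on $\|g\|\le3\sqrt n$. All other agents have parameter $(1,0)$. For small $c$, the restrictions on $w$ give $3\tau\sqrt n\le1$. Costs then lie in $[0,2]$, and both assumptions hold with $B=L=\sqrt2$.

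For a given pair, let $X\in\mathcal C\cup\{0\}$ be the supplier's allocation, with $0$ standing for $\varnothing$. The pair's cost is $1-\tau\langle g,X\rangle$, and the gap is a sum of nonnegative contributions from the pairs.

There are at least $N/3$ pairs. If the gap is at most $Nw$, at least nine tenths of them contribute at most $30w=\tau\sqrt k/2$. Some fixed pair therefore does so with probability at least $0.675$. We study its supplier. By Lemma 4,
$$\Pr\big(\langle g,X\rangle\ge\sqrt k/2\big)\ge0.675-o(1).\tag{4}$$

**The menu.** Condition on the seed and on all other agents' parameters and tables. The supplier then faces a finite decision tree, and she can reach any leaf by some table. Her utility at leaf $y$ has the form $\tau(\langle g,X(y)\rangle+r(y))$.

Call the set of values of $X(y)$ the *menu*. For $x$ on the menu, define
$$v_x(g)=\langle g,x\rangle+\max_{y:X(y)=x}r(y),\qquad\Delta_x(g)=\max_{x'\ne x}v_{x'}(g)-v_x(g),$$
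where $x'$ also ranges over the menu. Each $\Delta_x$ is convex, and the supplier's gain is at least $\tau\Delta_X(g)$. Put $\varepsilon=\epsilon/\tau\le\delta/(60\sqrt k)$, and define the events
$$\mathsf{Err}=\{\Delta_X(g)>\varepsilon\},\qquad\mathsf{Win}=\{\langle g,X\rangle\ge\sqrt k/2\}\setminus\mathsf{Err}.$$
If $\Delta_x(g)<-\varepsilon$, then every outcome $X\ne x$ lies in $\mathsf{Err}$.

From now on, draw this supplier's $g$ from $\pi$ without truncation. The answer probabilities remain well defined. After averaging over the conditioning, (4) and truthfulness give, for large $n$ and $\delta\le1/10$,
$$\Pr(\mathsf{Win})\ge1/2,\qquad\Pr(\mathsf{Err},\ \|g\|\le3\sqrt n)\le\delta.\tag{5}$$

**Information at a leaf.** Each query has log-odds of the form $\text{const}+\tau\langle g,z\rangle$ with $\|z\|\le2$. Let $P_g(y)$ be the probability of leaf $y$. Put $H_y=(\tau^2/4)\sum zz^\top$, summing along the path to $y$, and put $Q=K\tau^2$. From $\sigma'\le1/4$ and the chain rule for relative entropy,
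$$\operatorname{tr}H_y\le Q,\qquad-\nabla_g^2\log P_g(y)\preceq H_y,\qquad\mathrm{KL}(P_g\|P_{g+v})\le\tfrac12\max_yv^\top H_yv.\tag{6}$$

Let $\Pi_y$ project onto $k$ leading eigenvectors of $H_y$. Suppose $x\in\mathcal C$ has $\|\Pi_yx\|\le\alpha$, and put $u=x-\Pi_yx$. Then
$$u^\top H_yu\le\frac Qk\|u\|^2,\qquad|\langle u,x-x'\rangle-1|\le3\alpha\quad\text{for all }x'\in(\mathcal C\cup\{0\})\setminus\{x\}.\tag{7}$$
Thus $\Delta_x$ decreases along $u$ at a rate in $[1-3\alpha,1+3\alpha]$. Along $x$ itself, the rate is always in $[1-\alpha,1+\alpha]$. In particular, the level sets of $\Delta_x$ are null.

The next two lemmas concern a fixed tree. Their conclusions are linear in the probabilities, so they survive averaging. If the menu has one item, then $\Pr(\mathsf{Win})=o(1)$ and both lemmas are trivial. We assume it has at least two, and let $x$ range over the elements of $\mathcal C$ on the menu.

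### C.2 Errors near a boundary

**Lemma 5.** Let $h=Q/k$ if the mechanism is non-adaptive, and $h=Q$ otherwise. Suppose $4\varepsilon<\lambda\le1/\sqrt k$ and $\lambda^2h\le1/4$. Then, for a universal $c_1>0$,
$$\Pr(\mathsf{Err},\ \|g\|\le3\sqrt n)\ge c_1\lambda\sqrt k\,\big(\Pr(\mathsf{Win})-o(1)\big).$$

*Proof.* In the adaptive case, put $u_x=x$. In the non-adaptive case, $\Pi_y=\Pi$ does not depend on $y$. Discard the fewer than $n^2$ vectors with $\|\Pi x\|>\alpha$, and for the rest let $u_x$ be $x-\Pi x$ normalized to unit length. In either case $u_x^\top H_yu_x\le h$, and $\Delta_x$ decreases along $u_x$ at rate at least $1/2$.

With probability $1-o(1)$, we have $\|g\|\le2\sqrt n$ and $\langle g,u_x\rangle\le2\sqrt k$ for all retained $x$. In the non-adaptive case, with probability $1-o(1)$, we also have $\|\Pi g\|\le2\sqrt k$ and $\langle g,x\rangle<\sqrt k/2$ for all discarded $x$. Outside an event of probability $o(1)$, $\mathsf{Win}$ therefore implies that $X$ is retained and
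$$\|g\|\le2\sqrt n,\qquad\sqrt k/4\le\langle g,u_X\rangle\le2\sqrt k.\tag{8}$$

Fix a retained $x$ and a line $g=g_\perp+tu_x$ with $g_\perp\perp u_x$ and $\|g_\perp\|\le2\sqrt n$. Conditionally on the line, $t$ is standard Gaussian, with density $\varphi$ and upper tail $\bar\Phi$. Let $t_0$ be the zero of $\Delta_x$ on the line. Let $W$ be the conditional probability that $X=x$, $\mathsf{Win}$ and (8) all hold. This event requires $t\ge t_0-2\varepsilon\ge t_0-\lambda$, so $W=0$ if $t_0>3\sqrt k$.

If $t_0<\sqrt k/8$, then $W\le\bar\Phi(\sqrt k/4)\le e^{-3k/128}\bar\Phi(t_0)$. Here $\bar\Phi(t_0)$ is the conditional probability of $\{\Delta_x<0\}$, and these sets are disjoint for different $x$. All such lines together contribute $o(1)$ to $\Pr(\mathsf{Win})$.

On the remaining lines, $\sqrt k/8\le t_0\le3\sqrt k$. For large $n$,
$$W\le\bar\Phi(t_0-\lambda)\le\frac{\varphi(t_0-\lambda)}{t_0-\lambda}\le\frac{9e^6}{\sqrt k}\,\varphi(t_0+\lambda).\tag{9}$$
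Pair each $t\in[t_0-\lambda,t_0-\lambda/2]$ with $t'=t+3\lambda/2$. At $t$, the outcome $x$ is an error. At $t'$, every other outcome is an error. By (6) and Pinsker's inequality, the two leaf distributions are within total variation distance $1/2$. The two error probabilities thus sum to at least $1/2$.

These errors have conditional probability at least $(\lambda/4)\varphi(t_0+\lambda)$ on the line, and they all satisfy $\|g\|\le3\sqrt n$. Compare with (9), integrate over lines, and sum over $x$. Each error is counted at most twice: once for $x=X$, and once for the $x$ with $\Delta_x<0$. The lemma follows with $c_1=1/(72e^6)$. ∎

### C.3 Errors from unmeasured allocations

**Lemma 6.** Let $\alpha=1/(27\log n)$. Suppose $\varepsilon\le1/(10\sqrt k)$ and $Q\le k^2/(900\log^2n)$. Then
$$\Pr(\mathsf{Err})\ge\frac{\Pr(\mathsf{Win})-o(1)}{8e^3}.$$

*Proof.* Let $Y$ be the random leaf, and let $p(g,y)$ be the joint density of $(g,Y)$. For each leaf define the list
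$$\mathcal L_y=\{X(y)\}\cup\{x:\|\Pi_yx\|>\alpha\}.$$
Lemma 4 gives $|\mathcal L_y|\le n^2$, so $\sum_x\Pr(x\in\mathcal L_Y)\le n^2$. Put
$$\nu_x(t)=\pi(\Delta_x\le t-\varepsilon),\qquad\mu_x=\nu_x(0).$$
We have $\sum_x\mu_x\le1$. Each $\nu_x$ is positive and continuous. It is log-concave by Prékopa's theorem, because $\Delta_x$ is convex.

*Step 1: being nearly best is much more likely than being best.* Define
$$A_x=\{g:\Delta_x(g)\le\varepsilon,\ \sqrt k/2\le\langle g,x\rangle\le2\sqrt k\},\qquad m_x=\pi(A_x).$$
Since $\max_x\langle g,x\rangle\le2\sqrt k$ with probability $1-o(1)$, we have $\sum_xm_x\ge\Pr(\mathsf{Win})-o(1)$.

Translation by $3\varepsilon x$ maps $A_x$ into $\{\Delta_x\le-\varepsilon\}$. It multiplies the Gaussian density by at least $\exp(-6\varepsilon\sqrt k-9\varepsilon^2/2)\ge1/2$. Hence $\mu_x\ge m_x/2$.

Let $\lambda_0=10\log n/\sqrt k$, which is $o(1)$. Translation by $-\lambda_0x$ maps $A_x$ into $\{\Delta_x\le2\lambda_0-\varepsilon\}$. It multiplies the density by at least $\exp(\lambda_0\sqrt k/2-\lambda_0^2/2)\ge n^5/2$. Hence $\nu_x(2\lambda_0)\ge n^5m_x/2$.

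Call $x$ *typical* if
$$m_x\ge\mu_x/n\qquad\text{and}\qquad\Pr(x\in\mathcal L_Y)\le n^3\mu_x/2.$$
The vectors violating the first condition contribute at most $1/n$ to $\sum_xm_x$. Those violating the second have $m_x\le2\mu_x\le4\Pr(x\in\mathcal L_Y)/n^3$, so they contribute at most $4/n$. Therefore
$$\sum_{x\text{ typical}}\mu_x\ge\tfrac12\big(\Pr(\mathsf{Win})-o(1)\big).\tag{10}$$

Fix a typical $x$. Since $\nu_x(2\lambda_0)\ge n^3\mu_x$, there is $\gamma\in(0,2\lambda_0]$ with $\nu_x(\gamma)=n^3\mu_x$. The set
$$S=\{(g,y):\Delta_x(g)\le\gamma-\varepsilon,\ x\notin\mathcal L_y\}$$
then has $p(S)\ge n^3\mu_x/2$.

*Step 2: shift in both directions.* Put $\lambda=\gamma/(1-3\alpha)\le3\lambda_0$ and $u_y=x-\Pi_yx$. Define
$$S^\pm=\{(g\pm\lambda u_y,y):(g,y)\in S\}.$$
For each leaf these maps are translations, so they preserve Lebesgue measure. By (6), the Hessian of $\log p(\cdot,y)$ is at least $-(I+H_y)$. For $x\notin\mathcal L_y$, inequality (7) and the bound on $Q$ give
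$$p(g+\lambda u_y,y)\,p(g-\lambda u_y,y)\ge e^{-\lambda^2(1+Q/k)}p(g,y)^2\ge e^{-2}p(g,y)^2.$$
Take square roots, integrate over $S$, and apply Cauchy–Schwarz:
$$p(S^+)\,p(S^-)\ge e^{-2}p(S)^2\ge\frac{n^6\mu_x^2}{4e^2}.\tag{11}$$

*Step 3: bound the shift away from $x$.* By (7), every point of $S^-$ satisfies $\Delta_x\le\chi\gamma-\varepsilon$, where
$$\chi=1+\frac{1+3\alpha}{1-3\alpha}\le2+9\alpha.$$
Log-concavity of $\nu_x$ and the choice of $\alpha$ give
$$p(S^-)\le\nu_x(\chi\gamma)\le\nu_x(0)\Big(\frac{\nu_x(\gamma)}{\nu_x(0)}\Big)^{\chi}\le n^{6+27\alpha}\mu_x=e\,n^6\mu_x.$$
With (11), this yields $p(S^+)\ge\mu_x/(4e^3)$.

*Step 4: the shift toward $x$ consists of errors.* By (7), every point of $S^+$ satisfies $\Delta_x\le-\varepsilon$. It also satisfies $X(y)\ne x$, since $x\notin\mathcal L_y$. Up to null sets, $S^+$ is therefore contained in $\mathsf{Err}$, and the sets $S^+$ for different $x$ are disjoint. Summing over typical $x$ and using (10) proves the lemma. ∎

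### C.4 Completing the proof

For parts 1 and 2, take $\lambda=4\delta/(c_1\sqrt k)$. For small $c$, we have $4\varepsilon<\lambda\le1/\sqrt k$. If $\lambda^2h\le1/4$, Lemma 5 contradicts (5) for large $n$. Hence $h=\Omega(k/\delta^2)$.

Now $K=Qk/(3600w^2)$ and $k=\Theta(d)$. For non-adaptive mechanisms, $Q=kh$ gives $K=\Omega(d^3/(\delta^2w^2))$. For all mechanisms, $Q\ge h$ gives $K=\Omega(d^2/(\delta^2w^2))$.

For part 3, (5) gives $\Pr(\mathsf{Err})\le\delta+o(1)$. For small $c$ and large $n$, Lemma 6 then forces $Q>k^2/(900\log^2n)$. Here $k=\Theta(d/\log^2d)$, so
$$K=\Omega\Big(\frac{k^3}{w^2\log^2n}\Big)=\Omega\Big(\frac{d^3}{w^2\log^8d}\Big).\qquad∎$$

## D Proof of Theorem 3

Since $\sum_r2\delta_r\le\delta$, with probability at least $1-\delta$ the event (3) holds in every stage, as does the efficiency bound when all agents are truthful. Utilities in exploration rounds are nonnegative and do not depend on the answers. The answers in a stage affect only that stage's outcome. This proves parts 1 and 2.

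Every stage begun by round $T$ has $2^r\le T+2$. By Theorem 1, its exploitation regret is
$$2^r\cdot\tilde{\mathcal O}\Big(\frac{Nd^{3/2}}{\delta_r\sqrt{K_r}}\Big)=\tilde{\mathcal O}\big(Nd(2^r/\delta_r)^{2/3}\big).$$
The number of exploration rounds is $\tilde{\mathcal O}(\min\{T,d^2/\delta^2\}+d(T/\delta)^{2/3})$, and $\min\{T,d^2/\delta^2\}\le(dT/\delta)^{2/3}$. Summing proves part 3. ∎

**Optimality for fixed schedules.** Take $N,d,\delta$ and the instance of Theorem 2, part 1. Consider a mechanism with a fixed schedule of non-adaptive queries that is $(0,\delta)$-truthful in each exploitation round. Charge regret $N$ for each exploration round.

Suppose that at every cost profile its regret is at most $NR$ with probability at least $0.9$, where $R\le\min\{c/20,1/2\}\,T$. It then asks at most $R$ queries per agent and has at least $T/2$ exploitation rounds. A uniformly random exploitation round defines a non-adaptive $(0,\delta)$-truthful mechanism whose gap is at most $20NR/T$ with probability at least $0.81$. Theorem 2 gives $R\ge c\,d^3T^2/(400\,\delta^2R^2)$. Within this class, the regret is therefore $\Omega(N\min\{T,\,d(T/\delta)^{2/3}\})$.
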